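\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Marchenko--Pastur Pruning Provably Accelerates Learning\\ in Deep Neural Networks: From $d^k$ to $d^{2k/3}$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deleting the singular values of a weight matrix that lie below the Marchenko--Pastur (MP) edge has been observed to increase the accuracy of deep neural networks (DNNs). Existing theory assumes a signal-plus-noise model for the weights and shows that accuracy is preserved. We prove, with no assumption on the trained weights, that MP-based pruning can raise accuracy from chance to the best possible. We consider wide fully connected DNNs of any fixed depth, with an activation such as GELU or $\tanh$, trained by one-pass stochastic gradient descent in a kernel regime. The label depends on a few hidden directions in $\R^d$ and is uncorrelated with all polynomials of degree less than $k$, where $k\ge3$. The accuracy of the network stays at $1/2$ for $d^{k-\epsilon}$ steps. Yet after $d^{2k/3+\epsilon}$ steps, pruning the first layer at the MP edge, rescaling it and refitting the output layer gives the Bayes accuracy. For $k\ge4$ this is also polynomially below the threshold $d^{k-1}$ known for online gradient descent with feature learning. We derive the spiked MP law from the training dynamics and compute the exact time at which the spikes leave the bulk. Finally, we prove that the exponent $2k/3$ is optimal for this procedure when $3$ divides $k$, and optimal up to $1/6$ otherwise.
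\end{abstract}

\tableofcontents

\section{Introduction}

DNNs start from random weights and are trained by a noisy algorithm, so a trained weight matrix mixes learned structure with randomness. Random Matrix Theory (RMT) offers a way of telling the two apart. The spectrum of a trained layer often consists of a bulk that follows the MP distribution and a few spikes outside it \cite{MM}. This suggests \emph{MP-based pruning}: fit the MP distribution to a layer and delete the singular values under its upper edge \cite{STR,BSSZ}.

The most surprising reports about this procedure are that it makes networks better. Berlyand, Bourdais, Owhadi and Shmalo \cite{BBOS} find that it raises the test accuracy of a regularized fully connected DNN on Fashion MNIST from $81.7\%$ to $90.5\%$. Their theorems, and those of the sequel \cite{BBOS2}, start from a decomposition $W=R+S$ in which $R$ has little effect on the output. They conclude that removing $R$ lowers the regularized loss and preserves accuracy. A theorem of this form cannot account for a gain in accuracy. In \cite{BBOS} it is offered as a partial answer to the question of whether removing randomness speeds up convergence.

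The goal of this work is to answer that question on a standard family of hard problems, the multi-index models of order $k$. An example is the parity of the signs of $k$ hidden linear forms in dimension $d$. We show that a network which would need about $d^k$ samples to do better than guessing reaches the Bayes accuracy from about $d^{2k/3}$ samples once it is pruned. The reason is that the first layer accumulates, over time, the network's very small correlation with the label. After $n$ steps this has produced a spike of size about $n^2/d^k$. We prove that the competing noise from training is only about $\sqrt n$. The two are equal at $n=d^{2k/3}$.

Three sample sizes are known for problems of this type. Rotation-invariant kernel methods need about $d^k$ samples \cite{GMMM}. For online stochastic gradient descent (SGD) with feature learning, the threshold $d^{k-1}$ is proved in single-index settings \cite{BGJ,BS} and conjectured more broadly \cite{ABM}. Methods designed for the problem, which smooth the loss \cite{DNGL} or build a spectral estimator from Hermite tensors of order $k$ \cite{DLB}, need about $d^{k/2}$. We do not improve on these last methods. Our result concerns an ordinary network, ordinary SGD, and a pruning rule that sees only the weights.

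The closest earlier result is that of Zhu, Davis, Drusvyatskiy and Fazel \cite{ZDDF}. They show that the gradients of a kernel predictor reveal the hidden subspace once a low-degree part of the target that involves this subspace has been fitted. For a problem of order $k$ this takes more than $d^k$ samples, whereas here no part of the target has been fitted. Progress that is invisible in the loss was studied for parities in \cite{Barak}. Spikes in trained weights have been derived after one gradient step \cite{Ba}, after a fixed number of steps by dynamical mean-field theory \cite{LPB}, and in a solvable linear model \cite{Park}. We follow a deep nonlinear network for polynomially many steps.

The paper is organized as follows. Section \ref{sec:rand} introduces the networks and the RMT background, and Section \ref{sec:prune} describes the pruning procedure. Section \ref{sec:main} contains the assumptions, four theorems, and the two key lemmas behind them. The proofs are in the appendices.

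\section{Randomness in Deep Neural Networks}\label{sec:rand}

\subsection{The networks and their training}

We consider a DNN with $L$ hidden layers of width $N$ and input $x\in\R^d$:
\begin{equation}\label{net}
z^1=W_1x+\beta,\qquad h^l=\sigma(z^l),\qquad z^{l+1}=N^{-1/2}W_{l+1}h^l\quad(1\le l\le L).
\end{equation}
Here $W_1$ is $N\times d$, $W_{L+1}$ is $1\times N$, and the other matrices are $N\times N$. Let $\Theta$ be the vector of all parameters and $F(x;\Theta)=z^{L+1}$. The output is $f=\alpha F$, where $\alpha>0$ is a scale factor. For labels $y\in\{-1,1\}$, the accuracy is $\acc(f)=\PP_{x,y}(yf(x)>0)$.

The entries of $\Theta_0$ are i.i.d.\ $\mathcal N(0,1)$. All layers are trained on the squared loss, with a new independent sample at each step:
\begin{equation}\label{sgd}
\Theta_t=\Theta_{t-1}-\frac{\eta}{\alpha^2}\,\nabla_\Theta\,\tfrac12\big(y_t-f(x_t;\Theta_{t-1})\big)^2 .
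\end{equation}
We write $W_1(t)$ for the first layer after $t$ steps, and $X_t=\frac1NW_1(t)^TW_1(t)$.

\subsection{The MP distribution for a tall matrix}

The MP distribution with ratio $d/N$ and unit variance is supported between $(1\pm\sqrt{d/N})^2$. As $d/N\to0$, centering it at $1$ and dividing by $\sqrt{d/N}$ turns it into the semicircle law on $[-2,2]$. We use the following known facts about empirical spectral distributions (ESDs) and spikes.

\begin{thm}\label{rmt}
Let $d\to\infty$, $d/N\to0$ and $G=\sqrt{N/d}\,(X_0-I)$. The following limits hold almost surely.
\begin{enumerate}
\item[(i)] \cite{BY,DS} The ESD of $G$ tends to the semicircle law, and its extreme eigenvalues tend to $\pm2$.
\item[(ii)] \cite{BGN} Let $S$ be deterministic and symmetric, with fixed nonzero eigenvalues $\rho_1\ge\dots\ge\rho_r>0$. For $i\le r$, the $i$-th largest eigenvalue of $G+S$ tends to $\rho_i+1/\rho_i$ if $\rho_i>1$, and to $2$ otherwise. In the first case, the squared norm of the projection of its unit eigenvector on the range of $S$ tends to $1-\rho_i^{-2}$.
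\end{enumerate}
\end{thm}

The transition in (ii) is named after Baik, Ben Arous and P\'ech\'e (BBP) \cite{BBP}.

\section{Pruning strategy}\label{sec:prune}

Fix a small margin $\delta_0>0$. After $n$ steps of \eqref{sgd} we proceed as follows.
\begin{enumerate}
\item \textbf{MP fit.} Let $\bar\lambda$ be the median eigenvalue of $X_n$, and let $\lambda_\pm=\bar\lambda\big(1\pm(1+\delta_0)\sqrt{d/N}\big)^2$.
\item \textbf{Singular value pruning.} Let $\hat P$ be the projection on the eigenvectors of $X_n$ with eigenvalues above $\lambda_+$, and let $\hat r$ be its rank. If $\hat r\ge1$, replace $W_1(n)$ by $\sqrt{d/\hat r}\;W_1(n)\hat P$.
\item \textbf{Fine-tuning with regularization.} Let $\hat\chi(x)=h^L/\sqrt N$ be the last hidden layer of the pruned network. Take as new output $\hat f=\ip{\hat v}{\hat\chi}$, where $\hat v$ minimizes
\[
\frac1d\sum_{i=1}^d\big(y_i'-\ip v{\hat\chi(x_i')}\big)^2+d^{-1/4}\|v\|^2
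\]
over $d$ new samples $(x_i',y_i')$.
\end{enumerate}
The first two steps are a one-shot version of the MP-based pruning algorithm of \cite{BSSZ,BBOS}, with two changes. We fit the bulk by one quantile, where those works use many \cite{KML}. We also multiply by $\sqrt{d/\hat r}$, which keeps the first-layer preactivations of order one.

It is convenient to describe the spectrum through
\[
Y_n=\sqrt{N/d}\,\big(X_n/\bar\lambda-I\big).
\]
On this scale the thresholds $\lambda_\pm$ are $\pm(2+2\delta_0)+o(1)$.

\section{Main theoretical results}\label{sec:main}

\subsection{Assumptions for the main theorems}

All limits are taken as $d\to\infty$, and limits of random quantities are in probability. The norm $\|\cdot\|$ of a matrix is its operator norm, and $\epsilon_0>0$ is an arbitrary fixed number.

\begin{assumption}\label{as1}
\textbf{Architecture and scaling.} The depth $L\ge1$ is fixed. The activation $\sigma$ is smooth and not affine, and each of its derivatives of order at least one is bounded. For a fixed real number $\gamma$,
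\[
\eta=\frac1{\log d},\qquad \alpha^2=\frac{d^\gamma}{\sqrt{Nd}},\qquad N\ge d^{C_0},
\]
where $C_0$ is a sufficiently large constant depending on the fixed parameters of the statement at hand.
\end{assumption}

This covers GELU, SiLU, softplus and $\tanh$. As a function of the width, the factor in front of the output layer is $N^{-3/4}$. This is halfway between the neural tangent scaling $N^{-1/2}$ \cite{JGH} and the mean-field scaling $N^{-1}$. The network then trains as a kernel method \cite{COB}, but its weights move enough to affect their spectrum.

\begin{assumption}\label{as2}
\textbf{Multi-index data.} The input $x$ is uniform on the unit sphere of $\R^d$, and $y\in\{-1,1\}$. There are a fixed $r$ and a $d\times r$ matrix $U$ with orthonormal columns such that
\[
g(x):=\E[y\mid x]=\psi_d(\sqrt d\,U^Tx).
\]
The functions $\psi_d:\R^r\to[-1,1]$ converge almost everywhere to a function $\psi$. We write $P=UU^T$ and $P^\perp=I-P$.
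\end{assumption}

\begin{assumption}\label{as3}
\textbf{Order of the problem.} For a fixed $k\ge3$, we have $\E[y\,p(x)]=0$ for every polynomial $p$ of degree less than $k$. Moreover, define the symmetric matrix $B_d$ by
\[
v^TB_dv=d^k\,\big\|\E\big[y\,(v\cdot x)\,x^{\otimes(k-1)}\big]\big\|_F^2 .
\]
Then the eigenvalues of $U^TB_dU$ converge to limits $b_1\ge\dots\ge b_r>0$.
\end{assumption}

\begin{ex}
Let $r=k$, and let $y$ be $\prod_{i\le k}\sign(u_i\cdot x)$, flipped independently with probability $q<1/2$. Here the $u_i$ are the columns of $U$. By the symmetries $u_i\cdot x\mapsto-u_i\cdot x$, Assumption \ref{as3} holds with $b_i=(1-2q)^2(k-1)!\,(2/\pi)^k$. The Bayes accuracy is $1-q$.
\end{ex}

The network enters our formulas through its neural tangent kernel. For $x,x'\in\R^d$ let $q_1(x,x')=1+x\cdot x'$. Let $(z,z')$ be the values at $x,x'$ of a centered Gaussian process with covariance $q_l$, and define
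\[
q_{l+1}=\E\,\sigma(z)\sigma(z'),\qquad q^*_{l+1}=\E\,\sigma'(z)\sigma'(z'),\qquad
\mathsf K=\sum_{l=1}^{L+1}q_l\prod_{j=l+1}^{L+1}q^*_j .
\]
By Gaussian integration by parts, $\mathsf K$ is a smooth function of $(\|x\|^2,x\cdot x',\|x'\|^2)$. This function does not depend on $d$. For unit vectors we can therefore write
\begin{equation}\label{kern}
\mathsf K(x,x')=K(x\cdot x')=\sum_{j\ge0}\kappa_j(x\cdot x')^j,\qquad
\nabla_x\mathsf K(x,x')=K'(x\cdot x')\,x'+J(x\cdot x')\,x,
\end{equation}
with $J$ smooth. All the $\kappa_j$ are positive (Appendix \ref{appA}). We also put $\omega=\prod_{j=2}^{L+1}q_j^*(x,x)$ for $\|x\|=1$.

\subsection{A theorem on the spectrum of the trained layer}

The first theorem shows that the spiked MP model is a consequence of training.

\begin{thm}\label{T1}
Suppose Assumptions \ref{as1} and \ref{as2} hold, with $\gamma>1$ and $n\le d^{2\gamma-\epsilon_0}$. Then the ESD of $Y_n$ tends to the semicircle law. With probability tending to one, at most $r$ eigenvalues of $X_n$ lie above $\lambda_+$ and at most $r$ lie below $\lambda_-$.
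\end{thm}

The number of rank-one updates may be far larger than $d$, so this does not follow from a bound on the rank of $W_1(n)-W_1(0)$.

\subsection{A theorem on when the spikes appear}

Define the time scale
\[
n_*=d^{(k+\gamma)/2}\log d .
\]

\begin{thm}\label{T2}
Suppose Assumptions \ref{as1}--\ref{as3} hold, with $k/3<\gamma<k$. Let $n/n_*\to\tau\in(0,\infty)$ and put
\[
\rho_i=\tau^2\,k\,\kappa_k\,b_i\qquad(1\le i\le r).
\]
Then the $i$-th largest eigenvalue of $Y_n$ tends to $\rho_i+1/\rho_i$ if $\rho_i>1$, and to $2$ otherwise. For all sufficiently small $\delta_0$,
\[
\hat r\to\#\{i:\rho_i>1\},\qquad \tr(\hat PP)\to\sum_{i:\rho_i>1}\big(1-\rho_i^{-2}\big).
\]
\end{thm}

Thus there is a BBP transition in training time. The $i$-th spike leaves the bulk at step $(1+o(1))\,n_*/\sqrt{k\kappa_kb_i}$. The depth and the activation affect this time only through the number $\kappa_k$.

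\subsection{A theorem on how pruning increases accuracy}

The following is our main result. Let $\pi_r$ be the standard Gaussian measure on $\R^r$.

\begin{thm}\label{T3}
Suppose Assumptions \ref{as1}--\ref{as3} hold, with $k/3<\gamma<k$.
\begin{enumerate}
\item[(i)] \textbf{Without pruning.} If $n\to\infty$ and $n\le d^{k-\epsilon_0}$, then $\acc\big(f(\cdot\,;\Theta_n)\big)\to\frac12$.
\item[(ii)] \textbf{With pruning.} Let $n=\lceil n_*\log d\rceil$. With probability tending to one, $\hat r=r$ and $X_n$ has no eigenvalue below $\lambda_-$. Moreover $\|\hat P-P\|\to0$, and
\[
\acc(\hat f)\to\frac12+\frac12\int|\psi|\,d\pi_r ,
\]
which is the limit of the Bayes accuracy.
\end{enumerate}
In particular, for small $\epsilon_0$ and $\gamma=k/3+\epsilon_0$, the whole procedure uses $O(d^{2k/3+\epsilon_0})$ samples.
\end{thm}

For the parity of six hidden signs, the unpruned network is at chance level until about $d^6$ steps. The pruned network has accuracy tending to one after about $d^4$ steps, and its first layer has rank six. Fine-tuning without pruning does not achieve this; see Remark \ref{refit}.

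\subsection{A theorem on the optimality of the exponent}

A smaller $\gamma$ makes the initial bulk narrower, so one might hope to see the spikes earlier. The next theorem shows that the noise of SGD prevents this. Put $p_k=2k/3$ if $3$ divides $k$, and $p_k=2k/3-1/6$ otherwise.

\begin{thm}\label{T4}
Suppose Assumptions \ref{as1}--\ref{as3} hold, with $k\ge4$ and any real $\gamma$. Let $d^2\le n\le d^{p_k-\epsilon_0}$. Then, with probability tending to one, either $X_n$ has an eigenvalue below $\lambda_-$ or $\|\hat P-P\|>1/4$.
\end{thm}

So before time $d^{p_k}$, either the spectrum is not an MP bulk with spikes above it, or pruning fails to isolate the hidden subspace. Theorems \ref{T1}--\ref{T3} are proved in Appendix \ref{appD}, and Theorem \ref{T4} in Appendix \ref{appE}.

\begin{remark}
Our setting differs from the experiments of \cite{BBOS}. We use the squared loss, smooth activations, isotropic inputs and a large polynomial width, and there is no weight decay before pruning. Theorem \ref{T3}(i) concerns the network being pruned. We do not prove a lower bound for SGD under every parameterization.
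\end{remark}

\subsection{Key lemmas: how training changes the first layer}

Consider SGD for the kernel $K$, with residuals $e_t$:
\begin{equation}\label{ksgd}
f_0=0,\qquad e_t=y_t-f_{t-1}(x_t),\qquad f_t(x)=f_{t-1}(x)+\eta e_tK(x_t\cdot x).
\end{equation}
Define the following matrix, which depends only on the data. All indices range from $1$ to $n$.
\begin{equation}\label{H}
H_n=\eta^2\sum_{s\ne t}e_se_tK'(x_s\cdot x_t)\,x_sx_t^T+2\eta^2\sum_{s<t}e_se_tJ(x_s\cdot x_t)\,x_tx_t^T+\omega\eta^2\sum_te_t^2\,x_tx_t^T .
\end{equation}

\begin{lem}\label{L1}
Suppose Assumptions \ref{as1} and \ref{as2} hold and $n\le d^{a_0}$ for a fixed $a_0$. Let $x$ be an independent test input. With probability tending to one,
\[
\|\Theta_n-\Theta_0\|\le N^{1/3},\qquad |f(x;\Theta_n)-f_n(x)|\le\frac1d,\qquad \big\|\alpha^2N(X_n-X_0)-H_n\big\|\le\frac1d .
\]
\end{lem}

\begin{lem}\label{L2}
Under the same hypotheses there is a deterministic number $a_n$, bounded by a power of $d$, such that the following hold for every $\epsilon>0$.
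\begin{enumerate}
\item[(i)] $\|P^\perp(H_n-a_nI)P^\perp\|=O_\PP\big(d^\epsilon(\sqrt n+d)\big)$.
\item[(ii)] Suppose also that Assumption \ref{as3} holds and $d\le n\le d^{k-\epsilon_0}$. Put $\mathsf s=\eta^2n^2/d^k$. There is a deterministic matrix $S_n=PS_nP$ with $\|S_n-\mathsf s\,k\kappa_kPB_dP\|=o(\mathsf s)$ and
\[
\|H_n-a_nI-S_n\|=O_\PP\big(d^\epsilon(\sqrt n+d+\sqrt{d\,\mathsf s})\big).
\]
\end{enumerate}
\end{lem}

The proofs are in Appendices \ref{appB} and \ref{appC}. The first sum in \eqref{H} resembles the kernel U-statistic of \cite{DLB}, but it contains all degrees. If the residuals were replaced by the labels, the constant term of $K'$ alone would create noise of order $\eta^2n$. The bound $\sqrt n$ holds because SGD keeps correcting its own low-degree errors. The residuals then cancel these components, without the activation having to be adapted to $k$.

\appendix

\section{Notation and some known results}\label{appA}

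The constants $C,c>0$ depend only on fixed parameters. We write $\E_t$ for expectation given the first $t$ samples, $\|\cdot\|_2$ for the norm of $L^2(S^{d-1})$, and $\|\cdot\|_{L^p}$ for the norm over all randomness. For deterministic $R$, we write $V\prec R$ if, for all $\epsilon,D>0$ and large $d$, $\PP(|V|>d^\epsilon R)\le d^{-D}$. Such bounds are uniform in the time indices. Every variable to which we apply this notation is bounded by a fixed power of $d$. The relation therefore passes to moments and conditional expectations.

\paragraph{Spherical harmonics.} We have $L^2(S^{d-1})=\bigoplus_\ell\mathcal Y_\ell$, where the spaces $\mathcal Y_\ell$ of harmonics of degree $\ell$ are pairwise inequivalent irreducible representations of the orthogonal group. Their dimensions increase with $\ell$, and $\dim\mathcal Y_\ell\asymp d^\ell$ for fixed $\ell$. The kernel $(x\cdot x')^j$ acts on $\mathcal Y_\ell$ as a scalar $\lambda_{j,\ell}\ge0$, which vanishes for $\ell>j$, and
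\begin{equation}\label{harm}
\sum_\ell\lambda_{j,\ell}\dim\mathcal Y_\ell=1,\qquad
\sum_\ell\lambda_{j,\ell}^2\dim\mathcal Y_\ell=\E(x\cdot x')^{2j}\le C_jd^{-j},\qquad \lambda_{\ell,\ell}\asymp d^{-\ell}.
\end{equation}
A homogeneous harmonic polynomial $h$ of degree $\ell$ satisfies $\E\|\nabla h\|^2=\ell(d+2\ell-2)\|h\|_2^2$. By hypercontractivity \cite{Beck}, a polynomial of degree at most $\nu$ has $L^p$ norm at most $C_{p,\nu}$ times its $L^2$ norm.

\paragraph{The kernel.} On the sphere, the Hermite expansions of $\sigma$ and $\sigma'$ express $q_{l+1}$ and $q^*_{l+1}$ as power series in $q_l(x,x')/q_l(x,x)$ with nonnegative coefficients. For $q_{l+1}$ infinitely many of these are positive, because $\sigma$ is not a polynomial. Since $q_1=1+x\cdot x'$, every power of $x\cdot x'$ has a positive coefficient in $q_2,\dots,q_{L+1}$, and hence in $K$. The eigenvalues $\lambda_\ell=\sum_j\kappa_j\lambda_{j,\ell}$ of the integral operator $\mathcal K$ with kernel $K$ thus satisfy
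\begin{equation}\label{eig}
\lambda_\ell\asymp d^{-\ell},\qquad \max_{\ell'\ge\ell}\lambda_{\ell'}\le C_\ell\, d^{-\ell}\qquad\text{for each fixed }\ell .
\end{equation}

\paragraph{Martingale inequalities.} For real martingale differences $V_t$ and $p\ge2$, the Burkholder--Rosenthal inequality \cite{Burk} states that
\[
\Big\|\sum V_t\Big\|_{L^p}\le C_p\Big\|\sum\E_{t-1}V_t^2\Big\|_{L^{p/2}}^{1/2}+C_p\Big(\sum\E|V_t|^p\Big)^{1/p}.
\]
Now let the $V_t$ be $d_1\times d_2$ matrices with $\|V_t\|\le R$. Let $\mathcal V$ be the larger of the norms of $\sum\E_{t-1}V_tV_t^T$ and $\sum\E_{t-1}V_t^TV_t$. The matrix Freedman inequality \cite{Tropp} states that
\[
\PP\Big(\max_t\Big\|\sum_{s\le t}V_s\Big\|\ge u,\ \mathcal V\le v\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2}{2v+2Ru/3}\Big).
\]
We use it when the dimensions and the number of steps are polynomial in $d$. Truncating and recentering the increments then shows, for $R\ge1$, that $\|V_t\|\prec R$ and $\mathcal V\prec R^2$ imply $\max_t\|\sum_{s\le t}V_s\|\prec R$.

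\paragraph{Stability of the residuals.} Let $\mathsf L$ be the strictly lower triangular part of the matrix $(K(x_t\cdot x_s))_{t,s}$. Then \eqref{ksgd} reads $(I+\eta\mathsf L)e=y$. Once $\eta K(1)\le1$, the symmetric part of $I+\eta\mathsf L$ is at least $I/2$. Hence, deterministically,
\begin{equation}\label{stab}
\|(I+\eta\mathsf L)^{-1}\|\le2,\qquad \sum_{t\le n}e_t^2\le4n .
\end{equation}

\section{Proof of Lemma \ref{L1}}\label{appB}

We need the usual linearization of a wide network, both for the output and for its derivative in the input. The argument follows the ideas of \cite{Arora,LZB}. In this appendix $\nabla$ is the gradient in $\Theta$, a dot is the derivative in $x$ along a unit vector $v$, and a subscript $0$ means evaluation at $\Theta_0$. The letter $\Lambda$ denotes a power of $\log N$ that may change from line to line.

\begin{lem}\label{lin}
There is $c>0$ such that, for any unit vectors $x,x',v$ and large $N$, the following hold with probability at least $1-N^{-c}$.
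\begin{enumerate}
\item[(a)] $|F_0(x)|$, $|\dot F_0(x)|$, $\|\nabla F_0(x)\|$ and $\|\nabla\dot F_0(x)\|$ are at most $\Lambda$.
\item[(b)] For all $\|\Delta\|\le N^{1/3}$, the values of $F(x;\cdot)$ and $\dot F(x;\cdot)$ at $\Theta_0+\Delta$ differ from their first-order Taylor expansions at $\Theta_0$ by at most $\Lambda\|\Delta\|^2/\sqrt N$. Also $\|\nabla F(x;\Theta_0+\Delta)-\nabla F_0(x)\|\le\Lambda\|\Delta\|/\sqrt N$.
\item[(c)] The quantities $\ip{\nabla F_0(x)}{\nabla F_0(x')}$, $\ip{\nabla\dot F_0(x)}{\nabla F_0(x')}$ and $\|\nabla_\beta F_0(x)\|^2$ are within $N^{-c}$ of $\mathsf K(x,x')$, $v\cdot\nabla_x\mathsf K(x,x')$ and $\omega$, respectively.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Step 1: Bounds at initialization.} Given the earlier layers, each of $z^l,\dot z^l,\ddot z^l$ has i.i.d.\ centered Gaussian entries. By induction on $l\le L+1$, their maximum norms are at most $\Lambda$. This holds outside an event of probability $1/N$, and also in every fixed $L^p$. In the same sense $\|W_l\|\le3\sqrt N$ for $l\ge2$.

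The partial derivative of $F$ or $\dot F$ with respect to any hidden vector $z^l,h^l,\dot z^l,\dot h^l$ has the form $N^{-1/2}TW_{L+1}^T$. Here $T$ is independent of $W_{L+1}$ and $\|T\|\le\Lambda$. These partial derivatives therefore have maximum norm at most $\Lambda/\sqrt N$. This proves (a).

\step{Step 2: Taylor remainders.} By induction on $l$, the perturbation $\Delta$ changes each of $z^l,h^l,\dot z^l,\dot h^l$ by at most $\Lambda\|\Delta\|$ in Euclidean norm. For $\dot h^l=\sigma'(z^l)\odot\dot z^l$ this uses $\|\dot z^l_0\|_\infty\le\Lambda$. These changes satisfy the recursion linearized at $\Theta_0$, with additional source terms of two kinds.

A matrix step has source $N^{-1/2}\Delta W\Delta h$ or $N^{-1/2}\Delta W\Delta\dot h$, of Euclidean norm at most $\Lambda\|\Delta\|^2/\sqrt N$. An activation step has a source of $\ell^1$ norm at most $\Lambda\|\Delta\|^2$. Each source contributes to the output its inner product with the corresponding partial derivative at $\Theta_0$. Step 1 now gives the first claim of (b).

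Put $\delta^l=\partial F/\partial z^l$. Then $\delta^{L+1}=1$ and $\delta^l=\sigma'(z^l)\odot p^l$, where $p^l=N^{-1/2}W_{l+1}^T\delta^{l+1}$. Thus
\[
\|\Delta\delta^l\|\le C\|\Delta\delta^{l+1}\|+CN^{-1/2}\|\Delta\|\,\|\delta_0^{l+1}\|+C\|p_0^l\|_\infty\|\Delta z^l\| ,
\]
and $\|\Delta\delta^l\|\le\Lambda\|\Delta\|/\sqrt N$ by downward induction. The blocks of $\nabla F$ are $\delta^1x^T$, $\delta^1$ and $N^{-1/2}\delta^{l+1}(h^l)^T$. The second claim follows.

\step{Step 3: The kernel.} By Chebyshev's inequality, applied layer by layer, $\ip{h^l(x)}{h^l(x')}/N$ and $\ip{\sigma'(z^l(x))}{\sigma'(z^l(x'))}/N$ are within $N^{-c}$ of $q_{l+1}$ and $q_{l+1}^*$, with probability $1-N^{-c}$.

Let $\Pi$ project on the span of $h^l(x)$ and $h^l(x')$. Condition on $W_{l+1}\Pi$ and on all other layers. This determines $\delta^{l+1}(x)$ and $\delta^{l+1}(x')$. We may write $W_{l+1}(I-\Pi)=\tilde W(I-\Pi)$, where $\tilde W$ is a standard Gaussian matrix independent of the conditioning. Put $\tilde p=N^{-1/2}\tilde W^T\delta^{l+1}$. Then $p^l-\tilde p=\Pi p^l-\Pi\tilde p$. This has norm at most $\Lambda/\sqrt N$, because $\Pi$ has rank at most two and is independent of $W_{L+1}$ and $\tilde W$. The pairs $(\tilde p_i(x),\tilde p_i(x'))$ are conditionally i.i.d., so
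\[
\ip{\delta^l(x)}{\delta^l(x')}=q^*_{l+1}\ip{\delta^{l+1}(x)}{\delta^{l+1}(x')}+O(N^{-c}).
\]
This gives the first and third claims of (c), for all inputs of norm at most $2$.

For the second claim, let $\varphi(s)=\ip{\nabla F_0(x+sv)}{\nabla F_0(x')}-\mathsf K(x+sv,x')$. The moment bounds of Step 1 give $\E|\varphi''(s)|\le\Lambda$ for $|s|\le1$. Moreover
\[
|\varphi'(0)|\le\frac{|\varphi(s)|+|\varphi(0)|}{s}+\int_0^s|\varphi''| .
\]
Take $s=N^{-c/2}$, apply Markov's inequality, and decrease $c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L1}]
Condition on the data. Apply Lemma \ref{lin} to all pairs among $x_1,\dots,x_n,x$ and to all coordinate directions $v$. For large $C_0$, every power of $d$ that occurs below, including in this union bound, is absorbed by decreasing $c$.

Let $\hat e_t=y_t-f(x_t;\Theta_{t-1})$, so that $\alpha(\Theta_t-\Theta_0)=\eta\sum_{s\le t}\hat e_s\nabla F(x_s;\Theta_{s-1})$. Suppose that $|\hat e_s|\le3\sqrt n$ and $\|\Theta_{s-1}-\Theta_0\|\le N^{1/3}$ for all $s\le t$. Then $\|\Theta_t-\Theta_0\|\le\Lambda n^{3/2}/\alpha\le N^{1/3}$. Note that $\alpha N^{1/6}$ is $N^{-1/12}$ times a power of $d$. Hence, at each of our inputs $x'$,
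\[
f(x';\Theta_t)=\eta\sum_{s\le t}\hat e_s\mathsf K(x',x_s)+O(N^{-c}),\qquad
\nabla_xf(x';\Theta_t)=\eta\sum_{s\le t}\hat e_s\nabla_x\mathsf K(x',x_s)+O(N^{-c}).
\]
The first $t+1$ coordinates of $(I+\eta\mathsf L)(\hat e-e)$ are therefore $O(N^{-c})$. By \eqref{stab}, $\hat e_s=e_s+O(N^{-c})$ for $s\le t+1$. This closes the induction and proves the first two claims.

The update of $W_1$ at step $t$ is $(\eta/\alpha)\hat e_t\delta^1x_t^T$, and $\nabla_xf=\alpha W_1^T\delta^1$. This gives the exact identity
\[
\alpha^2N(X_t-X_{t-1})=\eta\hat e_t\big(\nabla_xf\,x_t^T+x_t\nabla_xf^T\big)+\eta^2\hat e_t^2\|\delta^1\|^2x_tx_t^T ,
\]
with $\nabla_xf$ and $\delta^1=\nabla_\beta F$ evaluated at $(x_t;\Theta_{t-1})$. Sum over $t$, insert the approximations above, and use \eqref{kern}. The result is $H_n+O(N^{-c})$.
\end{proof}

\section{Proof of Lemma \ref{L2}}\label{appC}

Fix an integer $\nu\ge7a_0+1$, with $\nu\ge k$ when Assumption \ref{as3} is in force.

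\step{Step 1: Feature space.}
Let $\phi(x)=(\sqrt{\kappa_j}\,x^{\otimes j})_{j\ge0}$, and let $\mathcal H$ be the closed span of these vectors for $\|x\|=1$. The orthogonal group acts isometrically on $\mathcal H$. Define $(\Phi\theta)(x)=\ip\theta{\phi(x)}$, $\Sigma=\Phi^*\Phi$ and $A=I-\eta\Sigma$. Then $\Phi\Phi^*=\mathcal K$, $\Phi A=(I-\eta\mathcal K)\Phi$, and $A$ commutes with rotations. The spectral theorem gives
\begin{equation}\label{spec}
0\preceq A\preceq I,\qquad \eta\sum_{j\ge0}\Sigma A^j\preceq I,\qquad \eta\|\Sigma A^j\|\le\frac1{j+1}.
\end{equation}
We have $f_t=\Phi\theta_t$ with $\theta_t=\eta\sum_{s\le t}e_s\phi(x_s)$. Put
\[
\mu_t=\E_{t-1}[e_t\phi(x_t)]=\Phi^*(g-f_{t-1}),\qquad \xi_t=e_t\phi(x_t)-\mu_t .
\]
Then $\theta_t=A\theta_{t-1}+\eta\Phi^*g+\eta\xi_t$. Hence $\theta_t=\bar\theta_t+\tilde\theta_t$, where
\[
\bar\theta_t=\E\theta_t=\eta\sum_{j<t}A^j\Phi^*g,\qquad \tilde\theta_t=\eta\sum_{s\le t}A^{t-s}\xi_s .
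\]
Write $\bar f_t=\Phi\bar\theta_t=g-(I-\eta\mathcal K)^tg$ and $\tilde f_t=\Phi\tilde\theta_t$. By the spectral theorem, $\|\bar f_t\|_2\le1$, $\|g-\bar f_t\|_2\le1$ and $\|\bar\theta_t\|^2\le\eta t$.

\step{Step 2: Moments of the residuals.}
We claim that for fixed $p\ge2$, large $d$, $t\le n$ and an independent input $x$,
\begin{equation}\label{mom}
\|e_t\|_{L^p}\le C_p,\qquad \|\tilde f_t(x)\|_{L^p}\le C_p\sqrt\eta .
\end{equation}
The part of $\bar f_t$ of degree at most $\nu$ has bounded $L^p$ norm by hypercontractivity. The remaining part is bounded pointwise by $\eta n(K(1)\max_{\ell>\nu}\lambda_\ell)^{1/2}\le1$.

Given $x$, the variable $\tilde f_t(x)$ is a sum of martingale differences. They are the centered versions of $\eta e_s\mathsf G_{t-s}(x,x_s)$, where $\mathsf G_j(x,x')=\ip{\phi(x)}{A^j\phi(x')}$. This kernel is rotation invariant and bounded by $K(1)$. The average of $\mathsf G_j^2$ over either argument equals $\mathsf g_j=\tr\Sigma^2A^{2j}$, and $\eta\sum_j\mathsf g_j\le K(1)$ by \eqref{spec}. With $j=t-s$, Jensen's inequality followed by averaging over $x$ gives
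\[
\E\big(\E_{s-1}[e_s^2\mathsf G_j^2\mid x]\big)^{p/2}\le\mathsf g_j^{p/2-1}\,\E\big[|e_s|^p\mathsf G_j^2\big]=\mathsf g_j^{p/2}\,\E|e_s|^p .
\]
Also $\E|e_s\mathsf G_j|^p\le C_p\mathsf g_j\E|e_s|^p$. The Burkholder--Rosenthal inequality yields $\|\tilde f_t(x)\|_{L^p}\le C_p\sqrt\eta\max_{s\le t}\|e_s\|_{L^p}$. Consequently $\|e_{t+1}\|_{L^p}\le C_p+C_p\sqrt\eta\max_{s\le t}\|e_s\|_{L^p}$. Since $\eta\to0$, this proves \eqref{mom}.

In particular $e_t\prec1$ and $\|f_t\|_2\prec1$. Splitting according to whether $e_t^2\le d^\epsilon$ shows that, for all $\epsilon,D>0$, with probability at least $1-d^{-D}$,
\begin{equation}\label{cov}
\E_{t-1}[\xi_t\otimes\xi_t]\preceq d^\epsilon\Sigma+d^{-D}I\qquad\text{for all }t\le n .
\end{equation}

\step{Step 3: Sums over time.}
Let $\mathcal B_t$ be deterministic symmetric operators on $L^2(S^{d-1})$, and let $u_t$ be deterministic functions, all of norm at most one. We claim that for every $\epsilon>0$ and large $d$,
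\begin{equation}\label{time}
\Xi=\sum_{t\le n}\big(\ip{\tilde f_t}{\mathcal B_t\tilde f_t}+\ip{u_t}{\tilde f_t}\big)\quad\text{satisfies}\quad\|\Xi-\E\Xi\|_{L^2}\le d^\epsilon\sqrt n .
\end{equation}
Let $\mathsf v<\infty$ be the supremum of $\|\Xi-\E\Xi\|_{L^2}$ over all such choices. Put
\[
\mathcal C_s=\sum_{t=s}^nA^{t-s}\Phi^*\mathcal B_t\Phi A^{t-s},\qquad v_s=\sum_{t=s}^nA^{t-s}\Phi^*u_t .
\]
Summation by parts, using $\tilde\theta_s=A\tilde\theta_{s-1}+\eta\xi_s$, gives
\[
\Xi=\eta\sum_s\ip{\xi_s}{2\mathcal C_sA\tilde\theta_{s-1}+v_s}+\eta^2\sum_s\ip{\xi_s}{\mathcal C_s\xi_s}.
\]
By \eqref{spec},
\[
\eta\|\Phi\mathcal C_sA\tilde\theta_{s-1}\|_2\le(1+\log n)\|\tilde f_{s-1}\|_2,\qquad \eta\|\Phi v_s\|_2\le1+\log n,\qquad \eta\|\mathcal C_s\|\le1 .
\]
By \eqref{cov}, the first sum is a martingale of variance at most $d^\epsilon n$. By \eqref{mom}, the second sum minus its compensator has variance at most $Cn$. The $s$-th term of the compensator is
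\[
\eta^2\,\E_{x,y}\big[(y-f_{s-1}(x))^2\ip{\phi(x)}{\mathcal C_s\phi(x)}\big]-\eta^2\ip{g-f_{s-1}}{\Phi\mathcal C_s\Phi^*(g-f_{s-1})}.
\]
This is a constant plus a linear and a quadratic form in $\tilde f_{s-1}$, with deterministic coefficients of norm at most $C\eta$. So $\mathsf v\le Cd^{\epsilon/2}\sqrt n+C\eta\,\mathsf v$, which proves \eqref{time}.

\step{Step 4: Rewriting $H_n$.}
Let $K_\nu$ and $J_\nu$ be the Taylor polynomials of degree $\nu$ at $0$. With probability tending to one, $|x_s\cdot x_t|\le d^{-1/3}$ for all $s\ne t$. Replacing $K'$ and $J$ by $K_\nu'$ and $J_\nu$ in \eqref{H} then changes $H_n$ by $O(n^2d^{-\nu/3})=o(1)$, by \eqref{stab}.

By \eqref{harm}, the kernel $J_\nu$ acts on $\mathcal Y_\ell$ as a scalar that is $O(d^{-\ell})$ for $\ell\le\nu$ and zero for $\ell>\nu$. By \eqref{eig}, its integral operator equals $\mathcal M\mathcal K$, where $\mathcal M$ commutes with rotations, $\|\mathcal M\|\le C$, and the range of $\mathcal M$ consists of polynomials of degree at most $\nu$.

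For $\theta=(\theta^{(j)})_j\in\mathcal H$, define the matrix $[\theta]$ with $d$ columns by
\[
[\theta]v=\big(\sqrt j\;\theta^{(j)}(v,\cdot,\dots,\cdot)\big)_{1\le j\le\nu}.
\]
Put $Q(\theta,\theta')=\frac12([\theta]^T[\theta']+[\theta']^T[\theta])$ and $Q(\theta)=Q(\theta,\theta)$. Then
\[
\|[\theta]\|_F^2\le\nu\|\theta\|^2,\qquad [\phi(x)]^T[\phi(x')]=K_\nu'(x\cdot x')\,xx'^T .
\]
With $\omega'=\omega-K_\nu'(1)$, we obtain $H_n=\tilde H+o_\PP(1)$ in operator norm, where
\begin{equation}\label{Ht}
\tilde H=Q(\theta_n)+\sum_t\big(\omega'\eta^2e_t^2+2\eta e_t(\mathcal Mf_{t-1})(x_t)\big)x_tx_t^T .
\end{equation}

Let $D_t=\eta A^{n-t}\xi_t$ and $Z_t=\bar\theta_n+\sum_{s\le t}D_s$, so that $Z_n=\theta_n$. Then
\[
Q(\theta_n)=Q(\bar\theta_n)+2M_n+\sum_tQ(D_t),\qquad M_t=\sum_{s\le t}Q(Z_{s-1},D_s).
\]
Define the remainder $\mathsf R$ by
\begin{equation}\label{dec}
\tilde H=\E\tilde H+2M_n+\mathsf R .
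\end{equation}

We record two estimates. Put $c_t=1/(n-t+1)$. By \eqref{spec} and \eqref{cov},
\begin{equation}\label{Dt}
\|\E_{t-1}[D_t\otimes D_t]\|\prec c_t,\qquad \eta^2\|A^{n-t}\mu_t\|^2\prec c_t,\qquad \|D_t\|\prec1 .
\end{equation}
The matrix $Q(A^j\phi(x))$ is nonnegative, has bounded trace, and commutes with the orthogonal maps that fix $x$. So for unit vectors $u$,
\begin{equation}\label{col}
\|[A^j\phi(x)]u\|^2\le C\big((u\cdot x)^2+1/d\big).
\end{equation}

\step{Step 5: The martingale.}
By \eqref{col} and \eqref{mom}, $\|\E_{t-1}[D_t]^T[D_t]\|\prec1/d$. Applying \eqref{Dt} to each of the $d$ columns gives $\|\E_{t-1}[D_t][D_t]^T\|\prec dc_t$. The matrix Freedman inequality then gives $\max_t\|[Z_t-\bar\theta_n]\|^2\prec n/d+d$. Thus, for $\Pi=I$ or $\Pi=P^\perp$,
\[
\max_t\|[Z_t]\Pi\|\prec w_\Pi,\qquad w_\Pi^2:=n/d+d+\|[\bar\theta_n]\Pi\|^2 .
\]
Let $V_t=\Pi[Z_{t-1}]^T[D_t]\Pi$. Then $\|V_t\|\prec w_\Pi$. For all unit vectors $u,v$, the number $u^TV_tv$ is a linear functional of $D_t$ of norm at most $\sqrt\nu\,\|[Z_{t-1}]\Pi\|$. Summing over a basis in $u$ or in $v$ and using \eqref{Dt}, both $\|\E_{t-1}V_tV_t^T\|$ and $\|\E_{t-1}V_t^TV_t\|$ are $\prec dc_tw_\Pi^2$. A second application of the inequality gives
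\begin{equation}\label{M}
\max_t\|\Pi M_t\Pi\|\prec\sqrt d\,w_\Pi .
\end{equation}

\step{Step 6: The remainder.}
Fix a unit vector $u$. Then $u^T\mathsf Ru=\sum_t(I_t-\E I_t)$, where
\[
I_t=\|[D_t]u\|^2+\big(\omega'\eta^2e_t^2+2\eta e_t(\mathcal Mf_{t-1})(x_t)\big)(u\cdot x_t)^2 .
\]
Hypercontractivity gives $(\mathcal Mf_{t-1})(x_t)\prec1$. So $I_t\prec1/d+c_t$ by \eqref{Dt} and \eqref{col}. The martingale $\sum_t(I_t-\E_{t-1}I_t)$ therefore has $L^2$ norm at most $d^\epsilon(\sqrt n/d+1)$. Next,
\[
\E_{t-1}I_t=\E_{x,y}\big[(y-f_{t-1})^2\chi_t+2\eta(y-f_{t-1})(\mathcal Mf_{t-1})(u\cdot x)^2\big]-\eta^2\|[A^{n-t}\mu_t]u\|^2 ,
\]
where $\chi_t$ is deterministic and $|\chi_t(x)|\le C((u\cdot x)^2+1/d)$. The sum of the last terms is $\prec1$. In the first term we may restrict the integral to $(u\cdot x)^2\le d^{\epsilon-1}$, with an error smaller than any power of $d$. What remains is a constant plus a linear and a quadratic form in $\tilde f_{t-1}$, with coefficients of norm at most $Cd^{\epsilon-1}$. Apply \eqref{time}, then polarize and sum over the $d^2$ entries. For every $\epsilon>0$ we get
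\begin{equation}\label{R}
\|u^T\mathsf Ru\|_{L^2}\le d^\epsilon(\sqrt n/d+1),\qquad \|\mathsf R\|_F=O_\PP\big(d^\epsilon(\sqrt n+d)\big).
\end{equation}

\step{Step 7: Proof of (i).}
The law of the data is invariant under the orthogonal maps that fix the columns of $U$. Hence
\begin{equation}\label{mean}
\E\tilde H=a_nI+S_n,\qquad S_n=PS_nP ,
\end{equation}
and $a_n$ is polynomially bounded by \eqref{stab}. For the same reason $Q(\bar\theta_n)$ is scalar on the range of $P^\perp$. Its trace is at most $\nu\eta n$, so $\|[\bar\theta_n]P^\perp\|^2\le Cn/d$. Part (i) follows from \eqref{dec}, \eqref{M} and \eqref{R}.

\step{Step 8: The signal.}
Now let Assumption \ref{as3} hold, and put $\varsigma=\eta n/d^k\to0$, so that $\mathsf s=\eta n\varsigma$. Since $g$ has only harmonics of degree at least $k$, \eqref{eig} gives
\begin{equation}\label{small}
\|\bar f_t\|_2\le C\varsigma,\quad \|\Phi^*(g-\bar f_t)\|^2\le Cd^{-k},\quad \|\bar\theta_n\|^2\le C\mathsf s,\quad \|\bar\theta_n-\eta n\Phi^*g\|\le C\varsigma\sqrt{\mathsf s}.
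\end{equation}
The fluctuation bound in (ii) follows from \eqref{M} with $\Pi=I$ and \eqref{R}. It remains to identify $S_n$.

The $j$-th component of $\Phi^*g$ is $\sqrt{\kappa_j}\,\E[yx^{\otimes j}]$. It vanishes for $j<k$. For $k\le j\le\nu$, its squared norm is at most $\kappa_j\max_{\ell\ge k}\lambda_{j,\ell}\le Cd^{-(j+k)/2}$, by \eqref{harm}. Thus $\tr B_d\le C$, and $B_d=PB_dP+O(1/d)$ by symmetry. Therefore
\begin{equation}\label{sig}
Q(\bar\theta_n)=\mathsf s\,k\kappa_kPB_dP+o(\mathsf s).
\end{equation}

\step{Step 9: The mean of the noise is nearly scalar.}
Let $\mathsf V_t=\E[\tilde\theta_t\otimes\tilde\theta_t]$. By \eqref{Ht}, $\E\tilde H-Q(\bar\theta_n)$ is the sum of
\begin{align*}
T_1&=\sum_{t<n}\E\big[\big(\omega'\eta^2(y-\bar f_t)^2+2\eta(y-\bar f_t)\mathcal M\bar f_t\big)xx^T\big],\\
T_2&=\E Q(\tilde\theta_n)+\sum_{t<n}\E\big[\big(\omega'\eta^2\tilde f_t^2-2\eta\tilde f_t\mathcal M\tilde f_t\big)xx^T\big].
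\end{align*}
We use $y^2=1$, \eqref{small} and $\|(u\cdot x)^2\|_2\le C/d$. They show that $T_1$ is a multiple of $I$ plus $O(\eta^2n\varsigma+\eta n\varsigma/d+\eta n\varsigma^2)=o(\mathsf s)$.

The term $T_2$ equals $\mathcal L(\mathsf V_0,\dots,\mathsf V_n)$, where $\mathcal L$ is linear and equivariant under the orthogonal group. For nonnegative arguments,
\[
\|\mathcal L(\mathsf C_0,\dots,\mathsf C_n)\|\le C\Big(\tr\mathsf C_n+\eta\sum_{t<n}\tr\Sigma\mathsf C_t\Big).
\]
Let $\mathcal T\mathsf C=\E[(I-\eta\,\phi\otimes\phi)\,\mathsf C\,(I-\eta\,\phi\otimes\phi)]$, with $\phi=\phi(x)$. Since $\tilde\theta_{t-1}$ is centered and independent of the $t$-th sample,
\[
\mathsf V_t=\mathcal T\mathsf V_{t-1}+\eta^2\Cov\big((y-\bar f_{t-1}(x))\phi(x)\big)=\mathcal T\mathsf V_{t-1}+\eta^2\Sigma+\eta^2\mathsf E_t .
\]
By $y^2=1$ and \eqref{small}, the trace norm of $\mathsf E_t$ is at most $C\varsigma$. The source $\eta^2\Sigma$ is invariant, so it contributes a multiple of $I$ to $T_2$.

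For $\mathsf C\succeq0$ we have $\mathcal T\mathsf C\succeq0$ and $\tr\mathcal T\mathsf C\le\tr\mathsf C-\eta\tr\Sigma\mathsf C$. Telescoping gives
\[
\tr\mathcal T^m\mathsf C+\eta\sum_{j<m}\tr\Sigma\mathcal T^j\mathsf C\le\tr\mathsf C .
\]
Apply this to the positive and negative parts of each $\mathsf E_t$. Their total contribution to $T_2$ is $O(\eta^2n\varsigma)=O(\eta\,\mathsf s)$.

So $\E\tilde H-Q(\bar\theta_n)$ is a multiple of $I$ plus $o(\mathsf s)$. Comparing with \eqref{mean} and \eqref{sig} completes the proof of (ii). \qed

\section{Proofs of Theorems \ref{T1}, \ref{T2} and \ref{T3}}\label{appD}

Since $\alpha^2\sqrt{Nd}=d^\gamma$, Lemma \ref{L1} gives, with probability tending to one,
\begin{equation}\label{master}
\sqrt{N/d}\,(X_n-I)=G+d^{-\gamma}\big(H_n+O(1/d)\big).
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

Subtract $d^{-\gamma}a_nI$ from \eqref{master} and compress to the range of $P^\perp$. By Lemma \ref{L2}(i), the result is the compression of $G$ up to $o_\PP(1)$. Apply Theorem \ref{rmt}(i) and Cauchy interlacing. The shifted matrix then has a semicircular limiting ESD, and at most $r$ eigenvalues on each side of $[-2-o_\PP(1),2+o_\PP(1)]$. In particular its median eigenvalue is $o_\PP(1)$. Hence
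\[
\bar\lambda=1+\sqrt{d/N}\,\big(d^{-\gamma}a_n+o_\PP(1)\big)\to1
\]
when $C_0$ is large, and
\begin{equation}\label{Y}
\bar\lambda\,Y_n=G+d^{-\gamma}(H_n-a_nI)+o_\PP(1).
\end{equation}
Both claims follow. \qed

\subsection{Proof of Theorem \ref{T2}}

Let $cn_*\le n\le\lceil n_*\log d\rceil$. Since $\gamma>k/3\ge1$, we have $\sqrt n+d+\sqrt{d\,\mathsf s}\le d^{\gamma-c}$. Since $\gamma<k$, we have $n\le d^{k-c}$. So \eqref{Y} and Lemma \ref{L2}(ii) apply, and
\begin{equation}\label{Y2}
\bar\lambda\,Y_n=G+d^{-\gamma}S_n+o_\PP(1),\qquad d^{-\gamma}S_n=(n/n_*)^2\,P\big(k\kappa_kB_d+o(1)\big)P .
\end{equation}
If $n/n_*\to\tau$, then $d^{-\gamma}S_n$ is within $o(1)$ of a deterministic matrix with the same range as $P$ and eigenvalues $\rho_1,\dots,\rho_r$. Apply Theorem \ref{rmt}(ii). Take $\delta_0$ so small that $2+2\delta_0<\rho_i+1/\rho_i$ whenever $\rho_i>1$. The threshold then lies in a spectral gap, so the $o_\PP(1)$ terms change $\hat P$ by $o_\PP(1)$. \qed

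\subsection{Proof of Theorem \ref{T3}(i)}

\step{Step 1: Resampling the relevant coordinates.}
Given a sample $(x,y)$, form a unit vector $x^\star$ by replacing $Px$ with an independent copy and keeping the direction of $P^\perp x$. Then $x^\star$ is uniform on the sphere, is independent of $y$, and satisfies $\E\|x-x^\star\|^2\le C/d$. Also
\[
\|\phi(x)-\phi(x^\star)\|^2=2K(1)-2K(x\cdot x^\star)\le C\|x-x^\star\|^2 .
\]
By \eqref{cov} and \eqref{spec}, $\|\mathsf V_t\|\le d^\epsilon$. Moreover $\|\bar f_t\|_2\le Cn/d^k\le Cd^{-\epsilon_0}$. So if $(x,y)$ is independent of the first $t\le n$ samples, then
\begin{equation}\label{res}
f_t(x)-f_t(x^\star)=O_\PP(d^{-c}).
\end{equation}

\step{Step 2: Anticoncentration.}
Let $(x,y)$ be a test sample and fix an integer $m$. For $n-m<j\le n$, \eqref{mom} and \eqref{res} give $e_j=y_j-f_{n-m}(x_j^\star)+o_\PP(1)$. Also $K(x^\star\cdot x_j)=\kappa_0+o_\PP(1)$. Hence
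\[
\frac{f_n(x^\star)}{\eta\kappa_0}=\sum_{j>n-m}y_j+\Xi'+o_\PP(1),
\]
where $\Xi'$ depends only on the first $n-m$ samples, on $x^\star$ and on the $x_j^\star$. The last $m$ labels are independent uniform signs and are independent of $\Xi'$. Therefore $\limsup\PP(|f_n(x^\star)|\le\eta\kappa_0/2)\le C/\sqrt m$. Since $m$ is arbitrary, this probability tends to zero.

By \eqref{res} and Lemma \ref{L1}, $f(x;\Theta_n)$ and $f_n(x^\star)$ have the same nonzero sign with probability tending to one. Given the training run, $f_n(x^\star)$ is independent of the uniform sign $y$. Markov's inequality now gives $\acc(f(\cdot\,;\Theta_n))\to1/2$. \qed

\subsection{Proof of Theorem \ref{T3}(ii)}

\step{Step 1: The subspace.}
In \eqref{Y2} we now have $d^{-\gamma}S_n\succeq c(\log d)^2P$. By Weyl's inequalities, $r$ eigenvalues of $Y_n$ tend to infinity, and the others lie in $[-2-o_\PP(1),2+o_\PP(1)]$. Since $\|G\|=O_\PP(1)$, the Davis--Kahan theorem gives $\|\hat P-P\|_F\to0$.

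\step{Step 2: The pruned features.}
Put $\zeta=\sqrt d\,U^Tx$. Let $\chi(\zeta)$ be the value of $h^L/\sqrt N$ for the network $\Theta_0$ at the input $U\zeta/\sqrt r$. We work on the event that $\hat r=r$, $\|\Theta_n-\Theta_0\|\le N^{1/3}$, and the initial $W_l$ and $\beta$ have norms at most $3\sqrt N$. On this event,
\[
\|\chi(\zeta)\|\le C(1+\|\zeta\|),\qquad \|\hat\chi(x)\|\le C(1+\sqrt d\,\|\hat Px\|).
\]
The identity $d\,\E_x\|(\hat P-P)x\|^2=\|\hat P-P\|_F^2$ and induction over the layers give
\begin{equation}\label{feat}
\E_x\|\hat\chi(x)-\chi(\zeta)\|^2\le C\|\hat P-P\|_F^2+C\|\Theta_n-\Theta_0\|^2/N\to0 .
\end{equation}

\step{Step 3: Approximation.}
Regard $q_l(U\zeta/\sqrt r,U\zeta'/\sqrt r)$ as a kernel on $L^2(\pi_r)$. It does not depend on $d$. We show that it is injective for $l\ge2$.

If $q_2\varphi=0$, then $\int\varphi(\zeta)\sigma(w\cdot\zeta+b)\,d\pi_r=0$ for all $w,b$. Differentiate in $w$ at $0$. No derivative of $\sigma$ vanishes identically, so $\varphi$ is orthogonal to all polynomials and $\varphi=0$. Now suppose that $q_l$ is injective. The Gaussian process with this covariance has full support in $L^2(\pi_r)$. So $q_{l+1}\varphi=0$ implies $\int\varphi\,\sigma(u)\,d\pi_r=0$ for every $u\in L^2(\pi_r)$. Taking $u$ constant on $\{\varphi>0\}$ and on its complement gives $\varphi=0$.

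Thus $q_{L+1}$ has dense range. Given $\epsilon>0$, choose $\varphi$ with $\|q_{L+1}\varphi-\psi\|_{L^2(\pi_r)}\le\epsilon$. Put $v_0=\int\varphi\chi\,d\pi_r$, so that $\|v_0\|\le C_\epsilon$. By the law of large numbers, applied layer by layer, $\ip{\chi(\zeta)}{\chi(\zeta')}$ converges to the kernel $q_{L+1}$ at each pair of points. Dominated convergence gives
\[
\|\ip{v_0}\chi-\psi\|_{L^2(\pi_r)}\le\epsilon+o_\PP(1).
\]
The density of $\zeta$ is proportional to $(1-\|\zeta\|^2/d)_+^{(d-r-2)/2}$. It is at most $C$ times the density of $\pi_r$ and converges to it. With \eqref{feat} and $\psi_d\to\psi$, we obtain $\|\ip{v_0}{\hat\chi}-g\|_2\le C\epsilon+o_\PP(1)$.

\step{Step 4: Fine-tuning.}
Comparison with $v=0$ gives $\|\hat v\|^2\le d^{1/4}$. Since $\E_x\|\hat\chi\|^4\le C$, the empirical means of $\hat\chi\hat\chi^T$ and $y\hat\chi$ are within $O_\PP(d^{-1/2})$ of their expectations in Frobenius norm. The empirical and true squared losses therefore differ by $O_\PP(d^{-1/4})$, uniformly on $\|v\|^2\le d^{1/4}$. Comparison with $v_0$ gives $\|\hat f-g\|_2\le C\epsilon+o_\PP(1)$. Since $\epsilon$ is arbitrary, $\|\hat f-g\|_2\to0$.

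By Assumption \ref{as3}, $\|g\|_2$ is bounded below, so $\hat f$ is not identically zero. We may break ties $\hat f(x)=0$ arbitrarily. The accuracy of $\hat f$ then differs from the Bayes accuracy $\frac12+\frac12\E|g|$ by at most $\E|\hat f-g|$, and $\E|g|\to\int|\psi|\,d\pi_r$. Here and in the statement, $\acc(\hat f)$ is understood with such a tie-breaking rule. \qed

\begin{remark}\label{refit}
Suppose the pruning step is omitted. By Lemma \ref{L1} and Step 3 of the proof of Lemma \ref{lin}, the features $\hat\chi$ then have kernel $q_{L+1}$ up to $O_\PP(N^{-c})$ in mean. By \eqref{harm}, $\|\E[y\hat\chi(x)]\|^2=O_\PP(d^{-k})$. Since $\|\hat v\|\le d^{1/8}$, the fine-tuned output has vanishing correlation with the label.
\end{remark}

\section{Proof of Theorem \ref{T4}}\label{appE}

Write $V^\circ=V-(\tr V/d)I$ for a $d\times d$ matrix $V$. We will show that
\begin{equation}\label{goal}
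\|PX_n^\circ P\|\,/\,\|X_n^\circ\|\to0 .
\end{equation}
Choose an integer $\ell$ that maximizes $\mathsf N=\min(n,d^\ell)\,d^{-\ell/2}$, and put $m=\min(n,d^\ell)$. Then $2\le\ell<k$. Considering the integer nearest to $\log_dn$ gives $\mathsf N\ge\sqrt n\,d^{-1/4}$. If $3$ divides $k$, considering $2k/3$ gives $\mathsf N\ge nd^{-k/3}$. With $w=w_I$ as in Appendix \ref{appC}, the range of $n$ and \eqref{small} imply
\begin{equation}\label{scales}
\mathsf s\le d^{-\epsilon_0}\mathsf N,\qquad w\le C\sqrt{n/d+d+\mathsf s}\le d^{-c}\mathsf N .
\end{equation}

Call a time $t\in(n-m,n]$ \emph{good} if $\|f_{t-1}\|_2\le\eta^{1/4}$. By \eqref{mom}, \eqref{small} and Markov's inequality, all but $o_\PP(m)$ of these times are good. Throughout this window, $(1-\eta\lambda_\ell)^{n-t}\ge1/2$.

\step{Step 1: Noise accumulates in degree $\ell$.}
Let $\Pi_\ell$ be the projection of $\mathcal H$ on $\Phi^*\mathcal Y_\ell$. Then $\|\Pi_\ell\phi(x)\|^2=\lambda_\ell\dim\mathcal Y_\ell\ge c$ and $\|\Pi_\ell\mu_t\|^2\le\lambda_\ell\|g-f_{t-1}\|_2^2$. So $\E_{t-1}\|\Pi_\ell D_t\|^2\ge c\eta^2$ at good times. Also $\Pi_\ell\bar\theta_n=0$ and $\E\|\Pi_\ell Z_t\|^2\le Cm$.

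The increment of $\|\Pi_\ell Z_t\|^2$ is $\E_{t-1}\|\Pi_\ell D_t\|^2$ plus a martingale difference. By \eqref{mom} and \eqref{cov}, that difference has variance at most $C+Cd^\epsilon\lambda_\ell m\le Cd^\epsilon$. Doob's inequality gives, with probability tending to one,
\begin{equation}\label{Zl}
\|\Pi_\ell Z_{t-1}\|^2\ge c\eta^2m\qquad\text{for all }t\in(n-m/2,n].
\end{equation}

\step{Step 2: This noise enters the Gram matrix.}
We claim that for $Z\in\mathcal H$ and $j\le m$,
\begin{equation}\label{low}
\E_x\|Q(Z,A^j\phi(x))^\circ\|_F^2\ge c\,d^{1-\ell}\|\Pi_\ell Z\|^2 .
\end{equation}
The left side is a nonnegative quadratic form in $Z$, invariant under the orthogonal group. By Schur's lemma it has no cross terms between the spaces $\Phi^*\mathcal Y_{\ell'}$. So we may take $Z=\Phi^*h$, where $h$ is a homogeneous harmonic polynomial of degree $\ell$ with $\|h\|_2=1$. Then $\|Z\|^2=\lambda_\ell$.

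The matrix $Q(Z,\phi(x))$ is the symmetric part of $\nabla p(x)\,x^T$, where
\[
p(x)=\E_{x'}\big[K_\nu(x\cdot x')h(x')\big]=\sum_{i\le\nu}\kappa_i\lambda_{i,\ell}\|x\|^{i-\ell}h(x).
\]
Put $\lambda'=\sum_{i\le\nu}\kappa_i\lambda_{i,\ell}\asymp d^{-\ell}$. On the sphere, $Q(Z,\phi(x))^\circ/\lambda'$ equals the symmetric part of $\nabla h\,x^T$ plus a term whose Frobenius norm is bounded in $L^2$. That symmetric part has squared norm at least $\frac12\E\|\nabla h\|^2\ge d$.

The polynomial $x_a\partial_bh-\|x\|^2\partial_a\partial_bh/(d+2\ell-4)$ is harmonic of degree $\ell$, and $\E\|\nabla^2h\|_F^2\le Cd^2$. Hence the degree-$\ell$ component of $x\mapsto Q(Z,\phi(x))^\circ$ has squared norm at least $cd\lambda'^2$. Replacing $\phi$ by $A^j\phi$ multiplies this component by $(1-\eta\lambda_\ell)^j\ge1/2$. This proves \eqref{low}.

\step{Step 3: The size of the martingale.}
Let $\Delta_t=M_t^\circ-M_{t-1}^\circ$ and $\Psi(x)=Q(Z_{t-1},A^{n-t}\phi(x))^\circ$. The entries of $\Psi$ are polynomials of degree at most $\nu$. At a good time, $e_t^2\ge1/4$ outside a set of inputs of measure at most $4\sqrt\eta$. Hypercontractivity and the Cauchy--Schwarz inequality then give
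\[
\E_{t-1}\big[e_t^2\|\Psi(x_t)\|_F^2\big]\ge\tfrac18\E_x\|\Psi\|_F^2 .
\]
The variable $\Delta_t$ is $\eta e_t\Psi(x_t)$ minus its conditional mean. By \eqref{Dt}, that mean has squared norm $\prec c_tw^2$. From \eqref{Zl}, \eqref{low} and \eqref{scales}, with probability tending to one,
\[
\sum_t\E_{t-1}\|\Delta_t\|_F^2\ge c\eta^4m^2d^{1-\ell}=c\eta^4d\,\mathsf N^2 .
\]
The difference between $\|M_n^\circ\|_F^2$ and this sum is the martingale
\[
\sum_t\big(\|\Delta_t\|_F^2-\E_{t-1}\|\Delta_t\|_F^2\big)+2\sum_t\ip{M_{t-1}^\circ}{\Delta_t}.
\]
By \eqref{Dt}, $\|\Delta_t\|_F\prec w$, and the conditional covariance of $\Delta_t$, viewed as a vector in $\R^{d^2}$, has norm $\prec c_tw^2$. By \eqref{M}, $\|M_t\|_F\prec dw$. Both sums therefore have variance at most $d^{2+\epsilon}w^4$. In view of \eqref{scales}, $\|M_n^\circ\|_F\ge c\eta^2\sqrt d\,\mathsf N$ with probability tending to one. The same covariance bound gives $\|PM_n^\circ P\|=O_\PP(d^\epsilon w)$.

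Combine these bounds with \eqref{dec}, \eqref{R}, \eqref{mean} and $\|S_n\|_F\le C\mathsf s$. With probability tending to one,
\[
\|H_n^\circ\|_F\ge c\eta^2\sqrt d\,\mathsf N,\qquad \|PH_n^\circ P\|\le d^{-c}\mathsf N .
\]

\step{Step 4: Conclusion.}
The matrix $G$ is independent of $H_n$. It satisfies $\|G^\circ\|_F^2/d\to1$ and $\|PG^\circ P\|=O_\PP(d^{-1/2})$. Given $H_n$, the variable $\ip{G^\circ}{H_n^\circ}$ is centered with variance $2\|H_n^\circ\|_F^2/d$. Hence, with probability tending to one,
\[
\|d^\gamma G^\circ+H_n^\circ\|\ge d^{-1/2}\|d^\gamma G^\circ+H_n^\circ\|_F\ge c\,(d^\gamma+\eta^2\mathsf N).
\]
The compression of this matrix by $P$ is $o_\PP(d^\gamma+\eta^2\mathsf N)$. By \eqref{master}, this proves \eqref{goal}.

Now suppose that $X_n$ has no eigenvalue below $\lambda_-$ and that $\|\hat P-P\|\le1/4$. Then the largest eigenvalue $\lambda$ of $Y_n$ exceeds $2+2\delta_0$, and all eigenvalues lie in $[-\lambda,\lambda]$. Their median is zero, so $\tr Y_n/d\le\lambda/2$. A unit top eigenvector $v$ satisfies $\|Pv\|^2\ge15/16$. For $u=Pv/\|Pv\|$ we obtain
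\[
u^TY_n^\circ u\ge\Big(\frac{15}{16}-\frac1{16}-\frac12\Big)\lambda\ge\frac3{16}\|Y_n^\circ\| .
\]
Since $Y_n^\circ$ is a positive multiple of $X_n^\circ$, \eqref{goal} shows that this event has probability tending to zero. \qed

\end{document}
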